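# The Price of Mean Prediction in Active Set Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

The *mean prediction* (MP) algorithm of Nguyen et al. estimates the top-$k$ set of a blackbox function by ranking inputs by their Gaussian process posterior mean. Its cumulative prediction regret is $O(\sqrt{T\beta_T\gamma_T})$. We show that, over all kernels, this bound is tight for MP, for every $k$ and each of its four sampling rules. For every large $d$ and $T\ge d^2$, we construct a kernel on $O(kd)$ inputs with $\gamma_T\asymp d$ on which MP has regret $\Omega(d\sqrt T)$, while uncertainty sampling has regret $O(\sqrt T\log(kT))$. The cause is a bias that MP's own sampling creates in the posterior mean.

We then determine how much exploration removes this bias for GP-UCB, a case of MP with $k=1$. Take any kernel on a finite domain, a function of norm at most one, a constant exploration parameter $\beta$, and initial variances at most $\beta^{-1/2}$. Then the posterior mean errs by at most $\tilde O(1+\min\{\gamma_T^{1/2},\gamma_T\beta^{-1/4}\})$ posterior standard deviations. Our construction shows that the resulting regret bound is sharp up to logarithms: the worst-case regret stays at $\gamma_T\sqrt T$ until $\beta\approx\gamma_T^2$, and reaches the fixed-design order $\sqrt{\gamma_TT}$ only at $\beta\approx\gamma_T^4$. We also give one kernel on a countable compact domain, with $\gamma_T=O(\sqrt T)$, for which the prediction of GP-UCB is inconsistent.

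## 1 Introduction

A sequential experiment often ends with a prediction rather than a measurement. For example, a survey of a polluted field may report its $k$ most contaminated locations, including some that were never visited. Nguyen et al. [12] formalize this task as *active set ordering*. Their MP algorithm predicts the $k$ inputs with the largest *Gaussian process* (GP) posterior means, and the cumulative regret of these predictions is $O(\sqrt{T\beta_T\gamma_T})$. Here $\gamma_T$ is the maximum information gain and $\beta_T\asymp\gamma_T$ is the exploration parameter. When $k=1$, one of MP's sampling rules is GP-UCB [13], so the bound supports the common practice of reporting the maximizer of the posterior mean.

On a finite domain, uncertainty sampling with the same predictor attains $\tilde O(\sqrt{T\gamma_T})$ [14]. Is MP's extra factor $\sqrt{\gamma_T}$ real? The general lower bound of [11] and the lower bounds for GP-UCB in [16, 18] concern the regret of the *sampled* inputs. Heavy exploration increases that regret, but need not harm the prediction. Lower bounds for adaptive regression [5, 8], [9, Chapter 20] show that *some* adaptive design spoils the estimate, but they are free to choose the design. Kim et al. [6] point out that low sampling regret does not ensure a good prediction, and add forced exploration.

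On the positive side, classical inference applies when the design is *stable*, that is, nearly deterministic [7]. The allocation and bias of UCB are well understood for independent arms [4, 15]. For LinUCB, Liu et al. [10] study limiting allocations in fixed dimension. Fan et al. [2] prove asymptotic stability on the unit ball of $\mathbb R^d$, under conditions that include $\beta\gg d^5$ in our notation. To our knowledge, the amount of exploration needed on an arbitrary domain has not been determined.

Our main contribution is a matching pair of bounds. In Sec. 3, we construct a fixed domain on which MP biases its own posterior mean, and prove a lower bound for every $k$ (Theorem 3.5). Accumulating noise-dependent sign choices in one direction is an idea from [8, 9] and from the analysis of Thompson sampling with changing action sets in [3]. Here the algorithm makes those choices itself, with valid confidence bounds. In Sec. 4, we prove a finite-time confidence bound for GP-UCB on every finite domain by coupling its design to a deterministic one (Theorem 4.2). For $k=1$, constant $\beta$ and small initial variances, the two results determine the worst-case prediction regret up to a factor $(\log\gamma_T)^{1/4}$ over the range in Corollary 4.5.

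## 2 Preliminaries and Problem Statement

### 2.1 Gaussian Process

The domain $\mathcal X$ has $n$ elements, except in Theorem 3.8. The kernel is $K(x,x')=\langle\phi(x),\phi(x')\rangle$ with $K(x,x)\le1$, and $f(x)=\langle\theta,\phi(x)\rangle$ with $\|\theta\|\le B$. At iteration $t$, the algorithm queries $x_t$ and observes $f(x_t)+\epsilon_t$, where the $\epsilon_t$ are independent standard Gaussians. It may start from an initial design of $N_0$ inputs fixed in advance. Unless stated otherwise, $N_0=0$.

Summing over all observations before iteration $t$, let
$$V_t=I+\sum\phi(x_{t'})\phi(x_{t'})^\top,\qquad \xi_t=\sum\epsilon_{t'}\phi(x_{t'}),\qquad \hat\theta_t=\theta+V_t^{-1}(\xi_t-\theta).$$
The GP posterior mean and standard deviation are $\mu_t(x)=\langle\hat\theta_t,\phi(x)\rangle$ and $\sigma_t(x)=\|\phi(x)\|_{V_t^{-1}}$, where $\|y\|_A^2=y^\top Ay$. The maximum information gain $\gamma_t$ is the largest value of $\frac12\log\det(I+\sum\phi\phi^\top)$ over $t$ inputs, with repetitions allowed.

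We use three standard facts.

**Lemma 2.1.**

(a) ([1]; see [17] for separable Hilbert spaces.) With probability at least $1-\delta$, for all $t$,
$$\|\xi_t\|_{V_t^{-1}}^2\le\log\det V_t+2\log(1/\delta).$$
This also holds with any predictable vectors in place of the $\phi(x_{t'})$.

(b) (Ville's inequality.) Let $M_t=\sum_{t'<t}\nu_{t'}\epsilon_{t'}$ and $Q_t=\sum_{t'<t}\nu_{t'}^2$ with predictable $\nu_{t'}$. For $\lambda,A>0$,
$$P(\exists t:\lambda M_t\ge A+\lambda^2Q_t/2)\le e^{-A}.$$

(c) ([1, 13].) $\sum_{t\le T}\sigma_t^2(x_t)\le4\gamma_{N_0+T}$.

The confidence bounds are $u_t=\mu_t+\sqrt{\beta_t}\,\sigma_t$ and $l_t=\mu_t-\sqrt{\beta_t}\,\sigma_t$. The schedule prescribed in [12] is
$$\beta_t^\circ=\Big(B+\sqrt{2(\gamma_{t-1}+1+\log(1/\delta))}\Big)^2.$$
If $N_0=0$ and $\beta_t\ge\beta_t^\circ$, Lemma 2.1(a) shows that the event
$$\mathcal E=\{\|\hat\theta_t-\theta\|_{V_t}\le\sqrt{\beta_t}\text{ for all }t\}$$
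has probability at least $1-\delta$. On $\mathcal E$, we have $u_t\le f+2\sqrt{\beta_t}\,\sigma_t$.

### 2.2 Mean Prediction

MP predicts a set $\mathcal S_t$ of $k$ inputs with the largest values of $\mu_t$. Its *prediction regret* is
$$r_t=\max\Big(0,\ \max_{x'\notin\mathcal S_t}f(x')-\min_{x\in\mathcal S_t}f(x)\Big),\qquad R_T=\sum_{t\le T}r_t.$$
To sample, it finds $\bar x\in\mathcal S_t$ and $\bar x'\notin\mathcal S_t$ maximizing $\max(0,u_t(\bar x')-l_t(\bar x))$. It then queries one of the two by one of four rules: the larger $u_t$, the smaller $l_t$, the larger $\sigma_t$, or whichever of the first two choices has the smaller $\sigma_t$.

GP-UCB queries a maximizer of $u_t$, which is the first rule when $k=1$. Uncertainty sampling (*Var*) queries a maximizer of $\sigma_t$, with a fixed tie-breaking order. Our results for MP and GP-UCB allow any non-anticipating tie-breaking.

Below, $c$, $C$ and $d_0$ are positive absolute constants. The integer $d\ge d_0$ is a size parameter, not the input dimension.

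## 3 Lower Bound: $k\ge1$

Throughout this section, $B=1$ and $\beta_t\ge\beta_t^\circ$.

### 3.1 Instance

**Definition 3.1** (Trap). Let $c_0=10^{-8}$ and $c_1=5\cdot10^{-6}$. Given $T\ge d^2$ and $0<\alpha\le c_0/\sqrt d$, put
$$m=T/d,\qquad \Delta=\frac{c_1\alpha d}{96\sqrt m}.$$
Let $e_1,\dots,e_d,g,h$ be orthonormal and let $\theta=h$. A *trap* consists of the following $2d+2$ inputs.

| Input | Feature | Value of $f$ |
|---|---|---|
| *twins* $x_i^s$, for $i\le d$ and $s=\pm1$ | $(se_i+\alpha g)/\sqrt m$ | $0$ |
| *probe* $p$ | $-2\Delta h$ | $-2\Delta$ |
| *decoy* $z$ | $-\Delta h-g/(8\sqrt m)$ | $-\Delta$ |

The domain may contain further inputs, provided they have $f\le0$ and features orthogonal to $e_1,\dots,e_d,g$.

In each pair, GP-UCB tends to query the twin that currently looks better. Both twins have value zero, so these observations fall below their predictions on average. The posterior assigns part of each shortfall to the shared direction $g$. This raises the posterior mean of the decoy, while the probe keeps its variance too small for it to be queried.

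### 3.2 Sampling Strategy

Repeating inputs reduces every version of MP to GP-UCB (proof in Appendix A).

**Lemma 3.2.** *Suppose all features are nonzero and each occurs at least $k+1$ times in $\mathcal X$. Under each of the four rules, MP queries a maximizer of $u_t$, and $\mathcal S_t$ contains only maximizers of $\mu_t$.*

It therefore suffices to study GP-UCB. The next lemma locates its queries (proof in Appendix B).

**Lemma 3.3.** *Run GP-UCB on a domain containing a trap. On $\mathcal E$, every $t\le T$ satisfies $x_t\ne z$ and $\sigma_t^2(x_t)\ge1/(9m)$. No input is queried more than $10m$ times in these iterations.*

### 3.3 Prediction

Write $\hat h_t=\langle\hat\theta_t,h\rangle$. The accumulated bias is quantified as follows (proof in Appendix C).

**Lemma 3.4.** *Suppose also that $\beta_t\le(c_0/\alpha)^4$ for $t\le T$. There is an event $\mathcal F$ of probability at least $1-3/d$ such that, on $\mathcal E\cap\mathcal F$, every iteration $t\le T$ preceded by at least $T/4$ twin queries satisfies*
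$$\mu_t(z)\ge(6-\hat h_t)\Delta,\qquad \max_{i,s}\mu_t(x_i^s)\le\sqrt{40\log d/m}.$$

The condition on $\beta_t$ explains the exponent in our results. The exploration bonuses of two twins differ by order $\alpha^2\sqrt{\beta_t/m}$, while noise separates their means by order $1/\sqrt m$. Noise thus decides between them as long as $\alpha\lesssim\beta_t^{-1/4}$. The $d$ pairs together produce a bias of order $\alpha d$ standard deviations.

### 3.4 Regret

**Theorem 3.5.** *Let $d\ge d_0$, $T\ge d^2$, $k\ge1$ and $d^2\le\bar\beta\le cd^4/\log^2d$. There are a kernel on $n=(k+1)(2d+2)$ inputs and a function of norm one, with*
$$d/10\le\gamma_T\le d,\qquad K(x,x)\le d^3/(T\sqrt{\bar\beta}),$$
*for which the following holds. Run MP with any of its four rules and any schedule satisfying $\beta_t^\circ\le\beta_t\le\bar\beta$ for $t\le T$. With probability at least $0.99-\delta$,*
$$r_t\ge c\,d\,\bar\beta^{-1/4}\sqrt{d/T}\qquad\text{for all }T/2<t\le T.$$
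*In particular, $R_T\ge\frac c2\,d\,\bar\beta^{-1/4}\sqrt{dT}$.*

The proof is in Appendix D.

**Remark 3.6** (Tightness of the bound for MP). Take $\bar\beta=d^2$ and $e^{-d}\le\delta\le1/2$. The prescribed schedule has $\beta_T^\circ\asymp d$, so Theorem 3.5 gives
$$R_T=\Omega(d\sqrt T)=\Omega\big(\sqrt{T\beta_T^\circ\gamma_T}\big).$$
Hence Theorem 4.4 of [12] is tight up to an absolute constant, as a bound over all kernels and finite domains.

**Remark 3.7** (Comparisons on the same instance). Keep $\bar\beta=d^2$, so that $\Delta\asymp d/\sqrt T$. On $\mathcal E$, the only suboptimal input that MP queries is the probe. The cumulative regret of its *queries* is therefore at most $20m\Delta=O(\sqrt T)$, smaller than that of its predictions by a factor of order $d$.

Var also does well. Its design is deterministic, so a Gaussian union bound gives $|\mu_t-f|\le b_0\sigma_t$ for all $t\le T$ with probability at least $1-\delta$, where $b_0=1+\sqrt{2\log(2nT/\delta)}$. Thus $r_t\le2b_0\sigma_t(x_t)$. Every nonzero regret is at least $\Delta$, so Lemma 2.1(c) gives
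$$R_T\le\sum_tr_t^2/\Delta\le16b_0^2\gamma_T/\Delta=O\big(\sqrt T\log(kT/\delta)\big).$$

At $T=d^2$, MP has linear regret although $\gamma_T\le\sqrt T$. Combining traps of different sizes gives this effect for a single kernel and function (proof in Appendix E). An infinite domain is necessary, since a fixed finite domain has $\gamma_T=O(\log T)$.

**Theorem 3.8.** *There are a countable compact subset of the unit ball of $\ell_2$, whose linear kernel has $\gamma_T=O(\sqrt T)$, and a function of norm one with the following property. For every $\delta\in(0,1)$, GP-UCB with schedule $\beta_t^\circ$ and prediction $\arg\max\mu_t$ satisfies $\limsup_TR_T/T\ge c$ with probability at least $1-\delta$.*

## 4 Upper Bound: $k=1$

We now run GP-UCB on an arbitrary finite domain with $\beta_t=\beta>0$, allowing an initial design. For $\delta\in(0,1)$, define
$$\Gamma=2\gamma_{N_0+T}+2\log(2/\delta),\qquad \Lambda=\log(324\,n\Gamma^3/\delta),\qquad \ell=2B+3\sqrt\Lambda,$$
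$$\kappa=\max_x\sigma_1^2(x),\qquad \eta=\max\{\ell/\sqrt\beta,\ \kappa,\ \Gamma^{-2}\}.$$

### 4.1 Reference Design

We compare GP-UCB with a noiseless process that knows $f$ and explores slightly less. Let $U_1=V_1$. Given $U_j$, put
$$\tau_j(x)=\|\phi(x)\|_{U_j^{-1}},\qquad \tilde u_j(x)=f(x)+(1-8\eta)\sqrt\beta\,\tau_j(x).$$
Let $\tilde x_j$ be the first maximizer of $\tilde u_j$ in a fixed order, and set
$$U_{j+1}=U_j+\eta\,\phi(\tilde x_j)\phi(\tilde x_j)^\top/\tau_j^2(\tilde x_j),$$
with $U_{j+1}=U_j$ if $\phi(\tilde x_j)=0$. This sequence is deterministic.

We measure the distance between designs by
$$\Phi(A,A')=\operatorname{tr}(AA'^{-1}+A'A^{-1}-2I),$$
which is twice the symmetrized Kullback–Leibler divergence between the corresponding centered Gaussians. Its increments satisfy the following bound (proof in Appendix F).

**Lemma 4.1.** *Let $A,A'$ be positive definite with $A'\preceq2A$. Put $a=\|\phi\|_{A^{-1}}$ and $a'=\|\phi\|_{A'^{-1}}$. If $\omega>0$ and $\omega a^2\le\eta$, then*
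$$\Phi(A+\omega\phi\phi^\top,A')-\Phi(A,A')\le\omega\Big(2(a'^2-a^2)+2\eta a^2-\|(A^{-1}-A'^{-1})\phi\|_{A'}^2\Big).$$

The coupling always advances the process whose largest upper confidence bound is higher. The negative term in Lemma 4.1 then absorbs the estimation error caused by the difference between the two designs.

### 4.2 Prediction

**Theorem 4.2.** *With probability at least $1-\delta$, for all $t\le T+1$ and $x\in\mathcal X$,*
$$|\mu_t(x)-f(x)|\le b\,\sigma_t(x),\qquad b=\min\{B+\sqrt\Gamma,\ \ell+18\,\Gamma\sqrt\eta\}.$$

The proof is in Appendix G. It needs no assumption on gaps, on the uniqueness of an optimal design, or on the rank of the kernel.

**Remark 4.3** (Initial variances). If $\kappa\le\beta^{-1/2}$, then
$$b\le\ell+18+18\,\Gamma\sqrt\ell\,\beta^{-1/4}.$$
A fixed initial design can enforce this condition for any kernel: by Lemma 2.1(c), $N_0$ iterations of Var give $\kappa\le4\gamma_{N_0}/N_0$.

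### 4.3 Regret

The next two results are proved in Appendix H.

**Theorem 4.4.** *If $\sqrt\beta\ge B+\sqrt\Gamma$, then with probability at least $1-\delta$, GP-UCB with prediction $\arg\max\mu_t$ has $R_T\le4b\sqrt{T\gamma_{N_0+T}}$.*

**Corollary 4.5** (Sharp exploration trade-off). *Let $d\ge d_0$, $T\ge d^3$ and $N_0=0$. Consider GP-UCB with constant $\beta$ on all instances with*
$$n\le d^2,\qquad \gamma_T\le d,\qquad \|\theta\|\le1,\qquad K(x,x)\le\beta^{-1/2}.$$
*Put $\mathsf R=\sqrt{dT}\,\min\{\sqrt d,\ d\beta^{-1/4}\}$.*

(a) *If $3d\le\beta\le cd^4/\log^2d$, every instance has $R_T\le C(\log d)^{1/4}\mathsf R$ with probability at least $0.99$, and some instance has $R_T\ge c\,\mathsf R$ with probability at least $0.98$.*

(b) *If $\beta\ge d^4$, every instance has $R_T\le C\sqrt{dT\log d}$ with probability at least $0.99$.*

## 5 Conclusion

The guarantee of MP cannot be improved for general kernels, because its sampling can bias the posterior mean by a constant fraction of its confidence width. For GP-UCB with small initial variances, the exploration parameter that removes this bias is $\gamma_T^4$ up to logarithms, far above the order $\gamma_T$ that makes its confidence bounds valid.

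The lower bound uses constructed kernels and very small constants, and makes no claim about squared exponential or Matérn kernels. The upper bound covers GP-UCB with constant $\beta$. Whether it extends to the other rules and to $k\ge2$, beyond the repeated domains of Lemma 3.2, remains open.

## A Proof of Lemma 3.2

At least $k+1$ inputs maximize $\mu_t$, so $\mathcal S_t$ contains only such inputs. At least $k+1$ inputs maximize $u_t$, so one lies outside $\mathcal S_t$. Since $\sigma_t>0$, we have $\max u_t-l_t(x)>0$ for every $x$. Hence $\bar x'$ maximizes $u_t$.

If $u_t(\bar x)=u_t(\bar x')$, either choice maximizes $u_t$. Otherwise $u_t(\bar x)<u_t(\bar x')$ and $\mu_t(\bar x)\ge\mu_t(\bar x')$. These imply $\sigma_t(\bar x)<\sigma_t(\bar x')$ and $l_t(\bar x)>l_t(\bar x')$, so all four rules choose $\bar x'$. ∎

## B Proof of Lemma 3.3

**The posterior.** Suppose the decoy has not been queried before iteration $t\le T$. Let $n_i$ count the queries of pair $i$. Summing over those queries, with signs $s$ and noises $\epsilon$, define
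$$a_i=1+\frac{n_i}m,\qquad q_i=\frac{\sum s}{m+n_i},\qquad w_i=\frac{\sum s\epsilon}{\sqrt m}.$$
Note that $|q_i|\le1-1/a_i$. Let $Y$ be the total noise over all twin queries, and put
$$Z=\sum_iq_iw_i-Y/\sqrt m.$$

The matrix $V_t$ is block diagonal with respect to $\operatorname{span}(e_1,\dots,e_d,g)$ and its complement. The entries of the first block that can be nonzero are
$$V_{ii}=a_i,\qquad V_{ig}=V_{gi}=\alpha a_iq_i,\qquad V_{gg}=1+\alpha^2\sum_in_i/m\le2.$$
Thus $v=g^\top V_t^{-1}g$ lies in $[1/2,1]$. Write $\hat g=\langle\hat\theta_t,g\rangle$. Eliminating the coordinates $e_i$ from the normal equations gives
$$\hat g=-\alpha vZ,\tag{1}$$
$$\sqrt m\,\mu_t(x_i^s)=sw_i/a_i+\alpha(1-sq_i)\hat g,\tag{2}$$
$$m\,\sigma_t^2(x_i^s)=1/a_i+\alpha^2v(1-sq_i)^2.\tag{3}$$

**The induction step.** On $\mathcal E$, we have $|\hat g|\le\sqrt{\beta_t}$. Some pair has $n_i\le m$. By (3), both of its twins have variance at least $1/(2m)$, and their means average to $\alpha\hat g/\sqrt m$. Therefore
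$$L:=\max u_t\ge(2^{-1/2}-\alpha)\sqrt{\beta_t/m}\ge\tfrac23\sqrt{\beta_t/m}.$$
Since $\phi(z)=\frac12\phi(p)-g/(8\sqrt m)$,
$$u_t(z)\le\tfrac12u_t(p)+\frac{|\hat g|+\sqrt{\beta_t}}{8\sqrt m}\le\tfrac12L+\tfrac38L<L.$$
So $x_t\ne z$, which completes the induction.

Next, $f\le0$ gives $L\le2\sqrt{\beta_t}\,\sigma_t(x_t)$, so $\sigma_t^2(x_t)\ge1/(9m)$. An input already queried $j$ times has variance at most $1/j$. It is therefore queried at most $9m+1\le10m$ times.

For later use, (3) also shows that when pair $i$ is queried, $1/a_i\ge1/9-4\alpha^2\ge1/10$. That is,
$$a_i\le10,\qquad n_i\le9m.\tag{4}$$
∎

## C Proof of Lemma 3.4

**The increment of $Z$.** Querying $x_i^s$ changes $w_i$ to $w_i+s\epsilon/\sqrt m$ and changes $q_i$ to $q_i'=q_i+(s-q_i)/(m+n_i+1)$. Hence $Z$ increases by
$$\underbrace{\frac{1-sq_i}{m+n_i+1}\,sw_i}_{\text{drift}}\;+\;\frac{sq_i'-1}{\sqrt m}\,\epsilon.\tag{5}$$
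The coefficient of $\epsilon$ is predictable and has absolute value at most $2/\sqrt m$.

**The event $\mathcal F$.** Realize the noise at the $j$-th query of pair $i$, made with sign $s$, as $s\zeta_{ij}$, where the $\zeta_{ij}$ are independent standard Gaussians. The sign is predictable, so this preserves the law of the run. Then $w_i=W_i(n_i)$ for the independent random walks $W_i(j)=m^{-1/2}\sum_{j'\le j}\zeta_{ij'}$.

Let $\mathcal F$ be the intersection of four events.

1. The bound of Lemma 2.1(a) holds for the twin queries alone, with failure probability $e^{-d}$. Their log-determinant is at most $(1+\alpha^2)T/m\le2d$. On $\mathcal E$, this gives $|\hat g|\le2\sqrt d$ for $t\le T$.

2. $|W_i(j)|\le\sqrt{40\log d}$ for all $i$ and $j\le10m$. By Lemma 2.1(b), this fails with probability at most $2/d$.

3. At most $T/10$ pairs $(i,j)$ with $0\le j\le9m$ satisfy $|W_i(j)|\le0.01$. For $j\ge1$, each does so with probability at most $0.01\sqrt{m/j}$. The expected count is therefore at most $d(1+0.06m)\le0.07T$. The $d$ walks contribute independent counts in $[0,10m]$, so Hoeffding's inequality bounds the failure probability by $\exp(-1.8\cdot10^{-5}d)$.

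4. Up to time $T$, all partial sums of the noise terms in (5) are at least $-c_1d$. Their quadratic variation is at most $4d$, so this fails with probability at most $\exp(-c_1^2d/8)$.

For $d\ge d_0$, these failure probabilities sum to at most $3/d$. We now work on $\mathcal E\cap\mathcal F$.

**The drift.** Suppose $x_i^s$ is queried, so that $u_t(x_i^s)\ge u_t(x_i^{-s})$. By (3), both values $\sqrt m\,\sigma_t(x_i^{\pm s})$ lie in $[a_i^{-1/2},\,a_i^{-1/2}+2\alpha^2\sqrt{a_i}]$. Using (2), (4) and event 1,
$$sw_i\ge-a_i\big(\alpha|\hat g|+\alpha^2\sqrt{\beta_ta_i}\big)\ge-10(2c_0+4c_0^2)\ge-30c_0.$$
In particular, $sw_i=|w_i|$ whenever $|w_i|>0.01$.

By (4), the coefficient of $sw_i$ in (5) lies in $[1/(110m),\,2/m]$. The drift is thus always at least $-60c_0/m$. It is at least $1/(11000m)$ when $|w_i|>0.01$.

Distinct twin queries have distinct pairs $(i,n_i)$. By event 3, once there have been $T/4$ twin queries, at least $0.15T$ of them had $|w_i|>0.01$. With event 4, we obtain
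$$Z\ge\Big(\frac{0.15}{11000}-60c_0-c_1\Big)d\ge c_1d.$$

By (1), $\hat g\le-c_1\alpha d/2$. Hence
$$\mu_t(z)=-\Delta\hat h_t-\frac{\hat g}{8\sqrt m}\ge(6-\hat h_t)\Delta.$$
Finally, $\hat g<0$, so (2) and event 2 give the bound on the twins. ∎

## D Proof of Theorem 3.5

Take $k+1$ copies of each input of the trap with $\alpha=c_0\bar\beta^{-1/4}$. Then
$$\Delta=\frac{c_0c_1}{96}\,d\,\bar\beta^{-1/4}\sqrt{d/T}.$$
For sufficiently small $c$, the upper bound on $\bar\beta$ ensures
$$3\Delta>\sqrt{40\log d/m}.\tag{6}$$
In particular, $\Delta\sqrt m\ge1$. Every feature therefore has squared norm at most $4\Delta^2\le d^3/(T\sqrt{\bar\beta})\le1$.

**Information gain.** Hadamard's inequality and $\log(1+y)\le y$ give
$$2\gamma_T\le\log(1+4\Delta^2T)+(1+\alpha^2)T/m\le\log(1+d^2)+(1+\alpha^2)d\le2d.$$
The Gram matrix of $x_1^+,\dots,x_d^+$ dominates $I/m$. Querying each of them $\lfloor t/d\rfloor$ times shows that
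$$\gamma_t\ge\frac d2\log\Big(1+\frac{\lfloor t/d\rfloor}m\Big)\ge\frac d{10}\qquad\text{for }t\ge T/4.\tag{7}$$

**Regret.** By Lemma 3.2, identifying copies turns MP into a run of GP-UCB on the trap. On $\mathcal E$, the decoy is never queried and the probe is queried at most $10T/d$ times. Every $t\in(T/2,T]$ is thus preceded by at least $T/4$ twin queries.

Only the probe gives information about $h$. If it has been queried $n_p$ times, then $\hat h_t=(Q+M)/(1+Q)$. Here $Q=4\Delta^2n_p$, and $M$ is $-2\Delta$ times the total noise at the probe. Apply Lemma 2.1(b) with $\lambda=4$ and $A=8$. Except with probability $e^{-8}$, we have $M\le2+2Q$ at all times, and hence $\hat h_t\le3$.

Lemma 3.4 and (6) now give $\mu_t(z)\ge3\Delta>\max_{i,s}\mu_t(x_i^s)$. So $\mathcal S_t$ contains no twin, and $r_t\ge\Delta$. The total failure probability is at most $\delta+3/d+e^{-8}\le\delta+0.01$. ∎

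## E Proof of Theorem 3.8

**Construction.** Let $d_1=d_0$ and $d_{j+1}=2^{d_j}$. Trap $j$ has parameters $d_j$, $T_j=d_j^2$ and $\alpha_j=c_0/\sqrt{d_j}$. All traps then have the same $\Delta=c_0c_1/96$. They share $h$ and the probe, and their other directions are orthogonal. Adding the two limit points $0$ and $-\Delta h$ makes the domain compact. Each trap satisfies Definition 3.1 within this domain.

Hadamard's inequality and concavity give
$$2\gamma_T\le\log(1+T)+\sum_j(d_j+1)\log(1+2T/d_j^2).$$
With $y_j=d_j/\sqrt T$, the $j$-th summand is at most $C\sqrt T\min\{\sqrt{y_j},1/y_j\}$. Since $y_{j+1}\ge2y_j$, we get $\gamma_T=O(\sqrt T)$. In particular, $\beta_t^\circ\le d_j^2$ for $t\le T_j$ and large $j$, as Lemma 3.4 requires.

**Queries up to $T_j$.** Work on $\mathcal E$ and take $j$ large. Call the probe, the limit points and the inputs of earlier traps *old*. There are $O(\log d_j)$ old inputs.

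By Lemma 3.3, no decoy of a trap $i\ge j$ is queried up to time $T_j$. No twin of a trap $i>j$ is queried either, because its variance is at most $2/d_i<1/(9d_j)$. Old inputs receive $O(d_j\log d_j)=o(T_j)$ queries. Hence every $t\in(T_j/2,T_j]$ is preceded by at least $T_j/4$ queries of twins of trap $j$. Moreover, one such twin is queried at some time $t_0\in(T_j/4+1,T_j/2]$.

**Old inputs are estimated accurately.** Their span has dimension $O(\log d_j)$ and is orthogonal to the twins of trap $j$. Apply Lemma 2.1(a) to the old queries with failure probability $1/d_j$. This gives
$$|\mu_t(x)-f(x)|\le O(\log d_j)\,\sigma_t(x)\qquad\text{for old }x\text{ and }t\le T_j.$$
By (7), $\beta_{t_0}^\circ\ge d_j/5$. For every old $x$, it follows that
$$-1+\tfrac12\sqrt{\beta_{t_0}^\circ}\,\sigma_{t_0}(x)\le u_{t_0}(x)\le u_{t_0}(x_{t_0})\le2\sqrt{2\beta_{t_0}^\circ/d_j}.$$
So $\sigma_{t_0}(x)=O(d_j^{-1/2})$. Variances never increase, so $\mu_t-f=o(1)$ uniformly over old inputs and $t\in(T_j/2,T_j]$. Applied to the probe, this gives $\hat h_t=1+o(1)$.

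**The prediction.** On the event $\mathcal F$ for trap $j$, Lemma 3.4 now shows that its decoy has mean at least $3\Delta$ throughout $(T_j/2,T_j]$. Every optimal input has mean at most $o(1)$. This follows from the preceding step for old inputs and from Lemma 3.4 for the twins of trap $j$, while later twins have mean zero. Hence $r_t\ge\Delta$ throughout this interval.

The exceptional events for trap $j$ have total probability at most $4/d_j$, which is summable. By the Borel–Cantelli lemma, $\limsup_TR_T/T\ge\Delta/2$ almost surely on $\mathcal E$. ∎

## F Proof of Lemma 4.1

Let $P=\|A^{-1}\phi\|_{A'}^2$. Then $P\le2a^2$, and
$$\|(A^{-1}-A'^{-1})\phi\|_{A'}^2=P-2a^2+a'^2.$$
By the Sherman–Morrison formula, the increment of $\Phi$ equals
$$\omega a'^2-\frac{\omega P}{1+\omega a^2}\le\omega(a'^2-P+\eta P)\le\omega(a'^2-P+2\eta a^2).$$
Substituting the identity for $P$ proves the claim. ∎

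## G Proof of Theorem 4.2

By Lemma 2.1(a), with probability at least $1-\delta/2$,
$$\|\xi_t\|_{V_t^{-1}}\le\sqrt\Gamma\qquad\text{for all }t\le T+1.\tag{8}$$
This proves the bound with $B+\sqrt\Gamma$. If $\eta\Gamma>1/320$, that is the smaller term in $b$ and we are done. Assume from now on that $\eta\Gamma\le1/320$.

**Concentration along the reference design.** For fixed $j$ and $x$ with $\phi(x)\neq0$, the vector $U_j^{-1}\phi(x)$ is deterministic. The martingale $\phi(x)^\top U_j^{-1}\xi_t$ has quadratic variation at most $2\tau_j^2(x)$ whenever $V_t\preceq2U_j$. Apply Lemma 2.1(b) with $\lambda=\sqrt\Lambda/\tau_j(x)$ and $A=\Lambda$, and take a union bound over signs, inputs and $j\le81\Gamma^3$. With probability at least $1-\delta/2$,
$$|\phi(x)^\top U_j^{-1}\xi_t|\le2\sqrt\Lambda\,\tau_j(x)\qquad\text{whenever }j\le81\Gamma^3\text{ and }V_t\preceq2U_j.\tag{9}$$
The bound is trivial if $\phi(x)=0$. The rest of the proof is deterministic, given (8) and (9).

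**Good pairs.** Call $(t,j)$ *good* if $t\le T+1$ and
$$\Phi(V_t,U_j)+2\eta^2(j-1)\le80\eta\sum_{t'=1}^{t-1}\sigma_{t'}^2(x_{t'}).\tag{10}$$
The pair $(1,1)$ is good. By Lemma 2.1(c), the right side of (10) is at most $160\eta\Gamma\le1/2$. A good pair therefore has $j\le1+80\Gamma/\eta\le81\Gamma^3$.

Fix a good pair and drop the indices. If $\lambda_i$ are the eigenvalues of $V^{1/2}U^{-1}V^{1/2}$, then $\Phi=\sum_i(\lambda_i-1)^2/\lambda_i\le1/2$. Hence each $\lambda_i$ lies in $[1/2,2]$ and satisfies $(\lambda_i-1)^2\le2\Phi$. Writing $\chi(x)=\|(V^{-1}-U^{-1})\phi(x)\|_V$, we obtain
$$V/2\preceq U\preceq2V,\qquad \chi^2\le2\Phi\sigma^2\le320\,\eta\Gamma\sigma^2.\tag{11}$$

Decompose the error as
$$\mu-f=\phi^\top U^{-1}\xi+\phi^\top(V^{-1}-U^{-1})\xi-\phi^\top V^{-1}\theta.$$
By (8), (9) and (11),
$$|\mu-f|\le2\sqrt\Lambda\,\tau+\sqrt\Gamma\chi+B\sigma\le\ell\min(\sigma,\tau)+\sqrt\Gamma\chi.\tag{12}$$
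Together, (11) and (12) give $|\mu-f|\le(\ell+18\Gamma\sqrt\eta)\sigma$. It remains to show that every $t\le T+1$ belongs to a good pair.

Since $1\le\ell\le\eta\sqrt\beta$, we have $\Gamma/\beta\le\Gamma\eta^2\le\eta$. So (12) also yields
$$|\mu-f|/\sqrt\beta\le\eta\min(\sigma,\tau)+\sqrt\eta\,\chi.\tag{13}$$
By (11), $2(\sigma+\tau)\le5\min(\sigma,\tau)$. Let $(t,j)$ be good with $t\le T$, and consider two cases.

**Case 1:** $\max u_t\ge\max\tilde u_j$. Evaluate all quantities at $x_t$. Then $u_t\ge\tilde u_j$, so (13) gives
$$\tau-\sigma\le8\eta\tau+\eta\sigma+\sqrt\eta\,\chi\le13\eta\sigma+\sqrt\eta\,\chi.$$
Apply Lemma 4.1 with $A=V$, $A'=U$ and $\omega=1$, which is allowed because $\sigma^2\le\kappa\le\eta$. Since $U\succeq V/2$,
$$\Phi(V_{t+1},U_j)-\Phi(V_t,U_j)\le67\eta\sigma^2+5\sqrt\eta\,\sigma\chi-\chi^2/2\le80\eta\sigma^2.$$
Thus $(t+1,j)$ is good.

**Case 2:** $\max u_t<\max\tilde u_j$. Evaluate all quantities at $\tilde x_j$. Then $u_t<\tilde u_j$, which forces $\phi(\tilde x_j)\ne0$. By (13),
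$$\sigma-\tau\le-7\eta\tau+\sqrt\eta\,\chi,\qquad\text{so}\qquad 2(\sigma^2-\tau^2)\le-14\eta\tau^2+5\sqrt\eta\,\tau\chi.$$
Apply Lemma 4.1 with $A=U$, $A'=V$ and $\omega=\eta/\tau^2$. As $\Phi$ is symmetric,
$$\Phi(V_t,U_{j+1})-\Phi(V_t,U_j)\le\frac\eta{\tau^2}\big(-12\eta\tau^2+5\sqrt\eta\,\tau\chi-\chi^2\big)\le-2\eta^2.$$
Thus $(t,j+1)$ is good.

Starting from $(1,1)$, we can always advance one index while $t\le T$. The index $j$ is bounded on good pairs, so the path visits every $t\le T+1$. ∎

## H Proofs of Theorem 4.4 and Corollary 4.5

**Theorem 4.4.** Work on the event of Theorem 4.2. Let $x^*$ maximize $f$ and let $\hat x$ maximize $\mu_t$. Since $\mu_t(x^*)\le\mu_t(\hat x)$ and $b\le\sqrt\beta$,
$$\begin{aligned}r_t&\le\mu_t(x^*)-\mu_t(\hat x)+b\sigma_t(x^*)+b\sigma_t(\hat x)\\&\le\frac b{\sqrt\beta}\big(u_t(x^*)+u_t(\hat x)-2\mu_t(\hat x)\big)\\&\le\frac{2b}{\sqrt\beta}\big(u_t(x_t)-\mu_t(x_t)\big)=2b\,\sigma_t(x_t).\end{aligned}$$
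The Cauchy–Schwarz inequality and Lemma 2.1(c) complete the proof. ∎

**Corollary 4.5.** Take $\delta=0.01$ and $B=1$. Then $\Gamma\le2d+11$ and $\ell=O(\sqrt{\log d})$. For $d\ge d_0$, any $\beta\ge3d$ satisfies both $\sqrt\beta\ge1+\sqrt\Gamma$ and $\beta\ge\beta_t^\circ$ for $t\le T$. By Remark 4.3,
$$b\le C\min\Big\{\sqrt d,\ \sqrt{\log d}+(\log d)^{1/4}d\beta^{-1/4}\Big\}.$$
Theorem 4.4 now gives (b). It also gives the upper bound in (a), where $d\beta^{-1/4}\gtrsim\sqrt{\log d}$.

For the lower bound, apply Theorem 3.5 with $k=1$ and $\bar\beta=\max\{\beta,d^2\}$. Its instance has $n=4d+4\le d^2$ and $\gamma_T\le d$. Since $T\ge d^3$, it also has $K(x,x)\le\beta^{-1/2}$. Finally, $d\bar\beta^{-1/4}=\min\{\sqrt d,\ d\beta^{-1/4}\}$. ∎
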